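\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\qed}{\hfill\rule{1.5ex}{1.5ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exactness of Freezing for Two Classes of\\ Time-Varying State-Constrained Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the free terminal time of a state-constrained zero-sum game can be replaced by a control that freezes the system. For time-invariant games, this replacement is known to give a Hamilton-Jacobi (HJ) equation with Hamiltonian $\min\{0,H\}$ for the maximum cost over time, and $\max\{0,H\}$ for the minimum cost over time. We let the dynamics and the stage cost vary in time, and keep the terminal cost and the state constraint time-invariant. The data are continuous and Lipschitz in the state. Neither convexity nor the Isaacs condition is assumed.

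For the minimum cost, freezing gives the correct value for every horizon, terminal cost, and constraint if and only if $H(t,x,p)$ never passes from a negative to a positive value as $t$ increases with $(x,p)$ fixed. For the maximum cost, the mirror condition is sufficient, and it is necessary if the zero set of $H$ has empty interior. Without that hypothesis, we show that the sign of $H$ does not decide the question. The error of freezing is at most linear in the size of the sign violation. For the minimum cost, with dynamics and stage cost that are bounded and Lipschitz in time, the worst-case error is at least quadratic, and both rates occur. Linear systems and a water system illustrate the results.
\end{abstract}

\section{Introduction}

In many zero-sum games, the cost is evaluated at a time that one of the players selects. A safety specification takes the worst time in the horizon, and a reachability specification takes the best one.

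Hamilton-Jacobi (HJ) theory, which for a given terminal time is developed in \cite{ES} and with state constraints in \cite{ABZ}, has two ways to handle a free terminal time. The first treats it as a stopping decision and adds the terminal cost to the equation as an obstacle \cite{BI,Barron}. This applies to time-varying systems \cite{Fisac,GRA}. The second fixes the terminal time and allows the selecting player to freeze the system, which only cuts off one sign of the Hamiltonian. Freezing was used for reachable sets in \cite{MBT} and for reach-avoid games in \cite{ML}. Both works justify it by a change of time that requires a time-invariant system.

Lee and Tomlin \cite{LT} develop both formulations for two classes of games with a stage cost and a state constraint: the obstacle equations in the time-varying case, and the frozen equations in the time-invariant case. They point out that the two forms differ algebraically even where they have the same solution. The frozen equations make sense for time-varying systems as well. This paper asks for which of these systems they are still correct.

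The answer is not immediate, because a player who can freeze a time-varying system can wait for better conditions and then resume, whereas stopping is final. The benefit of waiting has been studied for shortest paths in time-dependent networks \cite{OR}. An equivalence between a positive-part equation and an obstacle problem is also known for the autonomous Allen-Cahn equation \cite{AE}. For differential games, we know of no earlier characterization.

\subsection{Contribution}

We consider time-varying dynamics and stage costs, with time-invariant terminal costs and constraints. Freezing is called exact if it gives the correct value for all horizons, terminal costs, and constraints. We show that time invariance can be replaced by a condition on the order in which the Hamiltonian takes its two signs. No condition is needed on how its magnitude changes.

For the minimum cost over time, this condition is necessary and sufficient (Theorem~\ref{thm:P2}). For the maximum cost, it is sufficient, and it is necessary unless the Hamiltonian vanishes on an open set (Theorem~\ref{thm:P1}). That exception cannot be removed (Theorem~\ref{thm:plateau}). We also bound the error of freezing from above and, for the minimum cost with bounded Lipschitz dynamics and stage cost, from below, with optimal exponents (Theorem~\ref{thm:error}). When freezing is not exact, no other fixed-terminal-time game on the same state space is exact either (Lemma~\ref{lem:equiv}).

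\subsection{Organization}

Section~\ref{sec:setup} defines the games, their frozen versions, and the sign conditions. Sections~\ref{sec:P1} and~\ref{sec:P2} treat the first and the second class. Section~\ref{sec:error} estimates the error, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Two Classes of Games and Their Frozen Versions}
\label{sec:setup}

\subsection{The two problems}

A \emph{game} consists of control sets $A$ and $B$ for players A and B, dynamics $f$, a stage cost $L$, and an order of play. An \emph{instance} $(T,g,c)$ consists of a horizon $T\in(0,\bar T]$, a terminal cost $g$, and a constraint function $c$. We assume the following throughout.

\begin{assumption}\label{as:main}
\mbox{}
\begin{enumerate}
\item $A$ and $B$ are nonempty compact subsets of Euclidean spaces;
\item $(f,L):[0,\bar T]\times\R^n\times A\times B\to\R^n\times\R$ is continuous, and Lipschitz in $x$ with a constant $\Lambda\geq1$ independent of $(t,a,b)$;
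\item $g,c:\R^n\to\R$ are Lipschitz.
\end{enumerate}
\end{assumption}

Write $r_+=\max\{0,r\}$, and for an instance put
\[
\Phi(x,z)=\max\{c(x),g(x)-z\},\qquad
\ell=\max\big\{\Lip c,\sqrt{1+(\Lip g)^2}\big\}.
\]
Given measurable signals $\alpha$, $\beta$, and $\mu$ with values in $A$, $B$, and $[0,1]$, the augmented trajectory starts from $(x,z)$ at time $t$ and solves
\begin{equation}\label{eq:dyn}
\dot{\mathrm x}(s)=\mu(s)f(s,\mathrm x(s),\alpha(s),\beta(s)),\qquad
\dot{\mathrm z}(s)=-\mu(s)L(s,\mathrm x(s),\alpha(s),\beta(s)).
\end{equation}
For $\tau\in[t,T]$, let
\[
J(\tau)=\max\Big\{\max_{s\in[t,\tau]}c(\mathrm x(s)),\ g(\mathrm x(\tau))-\mathrm z(\tau)\Big\}.
\]
Thus $J(\tau)\le0$ means that the constraint $c\le0$ holds until $\tau$ and that the total cost at $\tau$ is at most $z$.

Player A minimizes and player B maximizes. The symbol $\Val$ denotes either $\sup_\delta\inf_\alpha$, with $\beta=\delta[\alpha]$, or $\inf_\gamma\sup_\beta$, with $\alpha=\gamma[\beta]$. Here $\delta$ and $\gamma$ range over non-anticipative strategies \cite{ES}. Every result holds for each of these two orders of play.

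\begin{problem}
With $\mu\equiv1$, find $V_1(t,x,z)=\Val\max_{\tau\in[t,T]}J(\tau)$.
\end{problem}

\begin{problem}
With $\mu\equiv1$, find $V_2(t,x,z)=\Val\min_{\tau\in[t,T]}J(\tau)$.
\end{problem}

These are the augmented value functions of \cite{LT}. The cost that they return is
\[
\vartheta_i(t,x)=\inf\{z: V_i(t,x,z)\le0\}.
\]
We take this formula as the definition of $\vartheta_i$. Deciding who wins on the zero level set itself needs further hypotheses \cite{ABZ,LST} and plays no role here.

\subsection{Freezing}

The \emph{fixed-terminal-time value} of a game is $\Val J(T)$. The \emph{frozen game} for Problem 1 gives $\mu$ to player B, whose control set becomes $B\times[0,1]$. The frozen game for Problem 2 gives $\mu$ to player A. Let $W_1$ and $W_2$ be their fixed-terminal-time values, and define $\tilde\vartheta_i$ from $W_i$ as $\vartheta_i$ is defined from $V_i$. The clock in \eqref{eq:dyn} keeps running while the state is frozen.

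For the first order of play, the Hamiltonian is
\[
\bar H(t,x,p,q)=\max_{a\in A}\min_{b\in B}\big[-p\cdot f(t,x,a,b)+qL(t,x,a,b)\big].
\]
For the second order, the maximum and the minimum are interchanged. We write $H(t,x,p)=\bar H(t,x,p,-1)$.

The next lemma is known. See \cite{ABZ,Fisac,LT}, and \cite{GRA} for a unified treatment that allows unbounded data.

\begin{lemma}[HJ equations]\label{lem:HJ}
The functions $V_1$ and $V_2$ are the unique continuous viscosity solutions, with value $\Phi$ at $t=T$, of
\begin{align}
&\max\{c-V_1,\ g-z-V_1,\ V_{1,t}-\bar H(t,x,DV_1)\}=0,\label{eq:V1}\\
&\max\{c-V_2,\ \min\{g-z-V_2,\ V_{2,t}-\bar H(t,x,DV_2)\}\}=0,\label{eq:V2}
\end{align}
where $D=(D_x,D_z)$. The fixed-terminal-time value $W$ of a game is characterized in the same way by $\max\{c-W,W_t-\bar H(t,x,DW)\}=0$. For the frozen games, this reads
\begin{align}
&\max\{c-W_1,\ W_{1,t}-\min\{0,\bar H(t,x,DW_1)\}\}=0,\label{eq:W1}\\
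&\max\{c-W_2,\ W_{2,t}-\max\{0,\bar H(t,x,DW_2)\}\}=0.\label{eq:W2}
\end{align}
\end{lemma}

We say that \emph{freezing is exact for Problem $i$} if $V_i=W_i$ for every instance. Theorems 2 and 4 of \cite{LT} give this equality for time-invariant games.

\begin{lemma}[Equivalent forms of exactness]\label{lem:equiv}
For a given game and $i\in\{1,2\}$, the following are equivalent.
\begin{enumerate}
\item[(a)] Freezing is exact for Problem $i$.
\item[(b)] $\vartheta_i=\tilde\vartheta_i$ for every instance.
\item[(c)] For every instance, $V_i$ is nonincreasing in $t$ if $i=1$, and nondecreasing in $t$ if $i=2$.
\item[(d)] Some game on $\R^n$ satisfying Assumption~\ref{as:main} has fixed-terminal-time value $V_i$ for every instance.
\end{enumerate}
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:equiv}.

\subsection{Sign conditions}

Consider the following two conditions, each required for all $t<t'$ in $[0,\bar T]$ and all $x,p\in\R^n$:
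\begin{align}
H(t,x,p)>0\ &\Longrightarrow\ H(t',x,p)\ge0,\tag{S1}\label{S1}\\
H(t,x,p)<0\ &\Longrightarrow\ H(t',x,p)\le0.\tag{S2}\label{S2}
\end{align}
We measure their failure by
\[
\rho_1=\sup_{t<t',\,x,\,p}\frac{\big(\min\{H(t,x,p),-H(t',x,p)\}\big)_+}{\sqrt{1+|p|^2}},\qquad
\rho_2=\sup_{t<t',\,x,\,p}\frac{\big(\min\{-H(t,x,p),H(t',x,p)\}\big)_+}{\sqrt{1+|p|^2}}.
\]
Condition (S$i$) holds exactly when $\rho_i=0$.

\begin{lemma}[Gain from waiting]\label{lem:upper}
For every instance, $V_1\le W_1$ and $W_2\le V_2$. If $\rho_i<\infty$, then
\[
|V_i(t,x,z)-W_i(t,x,z)|\le2\rho_i\,\ell\,e^{\Lambda\bar T}(T-t).
\]
\end{lemma}
\textbf{Proof.} See Appendix~\ref{app:upper}.

The idea for Problem 2 is as follows. Waiting is attractive where $H<0$. Under \eqref{S2}, $H$ then remains nonpositive at all later times for nearby states and gradients. A local barrier shows that the value at such a point equals its terminal value, so player A may as well stop. The argument uses neither characteristics nor a change of time.

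\section{Exactness of Freezing for Problem 1}
\label{sec:P1}

\subsection{Hamiltonians whose zero set has empty interior}

\begin{theorem}[Freezing for Problem 1]\label{thm:P1}
If \eqref{S1} holds, then freezing is exact for Problem 1. Conversely, suppose that $\{H=0\}$ has empty interior in $[0,\bar T]\times\R^n\times\R^n$. If freezing is exact for Problem 1, then \eqref{S1} holds.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:P1}.

The converse is the harder direction. A violation of \eqref{S1} at $(x,p)$ matters only if some value function has a gradient near $p$, at a state near $x$, at the right time. Prescribing this gradient at the terminal time is not enough, since information from other states can reach $x$ before $H$ changes sign. The change of sign may also be arbitrarily flat and irregular. The proof regards the time of the change as a function of $p$ at a generic state, and builds a terminal cost adapted to the shape of that function.

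\begin{remark}
Adding a constant to $L$ subtracts it from $H$. The level sets of $H$ are disjoint, so only countably many have interior points. Hence, in every game, the hypothesis on $\{H=0\}$ holds for the stage cost $L+\lambda$ for all but countably many $\lambda\in\R$.
\end{remark}

\subsection{Hamiltonians that vanish on an open set}

\begin{theorem}[The sign alone does not decide Problem 1]\label{thm:plateau}
Let $n=1$, $\bar T=15$, $B=[-1,1]$, and let $A$ be a single point. Put
\[
f=b,\qquad L=(1-|b|)\max\{\lambda(t),|x|-1\}-|b|,\qquad
\lambda(t)=(t-14)_+-(1-t)_+.
\]
Freezing is exact for Problem 1 in this game. It is not exact in the game with data $(f,L)/30$.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:plateau}.

The two Hamiltonians have the same sign at every point, and both violate \eqref{S1}. Therefore no condition on the sign of $H$ characterizes exactness for Problem 1 among all games. In the faster game, player B can make a profitable round trip while $H$ is zero, and this is better than waiting.

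\section{Exactness of Freezing for Problem 2}
\label{sec:P2}

In Problem 2, the player who selects the terminal time is also the one who must satisfy the constraint. A small constraint set therefore rules out round trips like the one above, and no hypothesis on $\{H=0\}$ is needed.

\begin{theorem}[Freezing for Problem 2]\label{thm:P2}
The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{S2} holds.
\item[(b)] Freezing is exact for Problem 2.
\item[(c)] $V_2=W_2$ whenever $T=\bar T$, $g$ is affine, and $c(x)=k(|x-x_0|-r)$ with $k,r>0$ and $x_0\in\R^n$.
\end{enumerate}
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:P2}.

\begin{corollary}[Change of speed]\label{cor:speed}
Multiply $(f,L)$ by a positive continuous function of $(t,x,a,b)$, and suppose that Assumption~\ref{as:main} still holds. This does not change whether freezing is exact for Problem 2. If the original game is time-invariant, then freezing is exact for both problems in the new game.
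\end{corollary}
\textbf{Proof.} The sign of an attained maximum or minimum depends only on the signs of the quantities compared. So the sign of $H$ is unchanged, and Theorems~\ref{thm:P1} and~\ref{thm:P2} apply. \qed

By Theorem~\ref{thm:plateau}, the first assertion of Corollary~\ref{cor:speed} is false for Problem 1, even for a constant factor.

\section{Error of the Frozen Equations}
\label{sec:error}

By Lemma~\ref{lem:upper}, an error in \eqref{eq:W1} is conservative for player A, while an error in \eqref{eq:W2} is optimistic. Define the worst-case error of a game by
\[
E_i=\sup_{(T,g,c)}\ \frac1\ell\sup_{t,x,z}|V_i(t,x,z)-W_i(t,x,z)|.
\]

\begin{theorem}[Error bounds]\label{thm:error}
For $i=1,2$, we have $E_i\le2\bar Te^{\Lambda\bar T}\rho_i$. If, in addition, $(f,L)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in $t$, then
\begin{equation}\label{eq:twosided}
\frac{\rho_2^2}{192\Lambda^2(1+15\Lambda\bar T)}\le E_2\le2\bar Te^{\Lambda\bar T}\rho_2.
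\end{equation}
Both exponents are optimal. For each $\rho\in(0,1/(2\pi)]$, there are two such games with $\Lambda=\bar T=1$ and $\rho_2=\rho$, one with $E_2\ge\rho/4$ and one with $E_2\le2\rho^2$.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:error}.

\section{Examples}
\label{sec:examples}

\subsection{Linear systems}

Let $f=M(t)x+f_0(t,a,b)$ and $L=0$, where $M$ and $f_0$ are continuous and each matrix $M(t)$ is invertible. Then
\[
H(t,x,p)=-p\cdot M(t)x+H_0(t,p),
\]
where $H_0$ is the Hamiltonian of $f_0$. For $p\ne0$, this is a nonconstant affine function of $x$, so $\{H=0\}$ has empty interior.

Fix $t<t'$ and $p\neq0$. The open half-spaces $\{x:H(t,x,p)>0\}$ and $\{x:H(t',x,p)<0\}$ are disjoint exactly when, for some $k>0$,
\[
M(t')^\top p=kM(t)^\top p\quad\text{and}\quad H_0(t',p)\ge kH_0(t,p).
\]
A matrix for which every nonzero vector is an eigenvector is scalar. Hence freezing is exact for Problem 1 if and only if $M(t)=\lambda(t)M(0)$ with $\lambda>0$, and $H_0(t,p)/\lambda(t)$ is nondecreasing in $t$ for every $p$. For Problem 2, this quotient must instead be nonincreasing. Any change in the drift matrix other than a positive rescaling destroys exactness for both problems.

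\subsection{A water system}

Consider the two ponds of \cite{LT}, now with a continuous forecast $\bar b(t)\ge0$ for the largest possible precipitation rate:
\[
\dot{\mathrm x}_1=\bar b(t)\beta-Q(\mathrm x_1)\alpha,\qquad
\dot{\mathrm x}_2=0.5\,Q(\mathrm x_1)\alpha-0.5\,\mathrm x_2.
\]
Here $A=B=[0,1]$, $L=0$, and $Q$ is a Lipschitz outflow function. For either order of play,
\[
H(t,x,p)=-\bar b(t)(p_1)_++\big((p_1-0.5p_2)Q(x_1)\big)_++0.5\,p_2x_2.
\]
The last term shows that $\{H=0\}$ has empty interior. If $\bar b$ is monotone, then $H$ is monotone in $t$ in the opposite direction. At $p=(1,2)$ we have $H=x_2-\bar b(t)$, so any increase of $\bar b$ violates \eqref{S1} and any decrease violates \eqref{S2}.

Freezing is therefore exact for Problem 1 if and only if the forecast is nonincreasing, and for Problem 2 if and only if it is nondecreasing. In particular, \eqref{eq:W1} remains valid for the peak water level during a weakening storm.

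\section{Conclusion and Future Work}
\label{sec:conclusion}

For time-invariant terminal costs and constraints, a sign condition on the Hamiltonian characterizes exactness of freezing for Problem 2. Its mirror image does so for Problem 1 when the zero set of the Hamiltonian has empty interior. The size of the sign violation bounds the error in both problems.

We have not characterized exactness for Problem 1 when \eqref{S1} fails and $H$ vanishes on an open set. By Theorem~\ref{thm:plateau}, a criterion for that case must involve the magnitude of $H$. Moving targets and moving constraints are also left for future work.

\appendices

\section{A Common Form for the Two Problems}
\label{app:common}

From here on, $s=\bar T-t$ denotes reversed time, $s_0=\bar T-T$, $y=(x,z)$, and $\xi=(p,q)$. We write $\Ball_R(x)$ for a closed ball and $\Ball_R=\Ball_R(0)$. An \emph{upper (lower) test function} for $v$ at a point is a $C^1$ function $\chi$ such that $v-\chi$ has a local maximum (minimum) equal to zero there.

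The definitions and Gronwall's inequality show that $V_i$ and $W_i$ are nonincreasing in $z$ and are $\ell e^{\Lambda\bar T}$-Lipschitz in $y$. For $x$ in a bounded set,
\begin{equation}\label{eq:short}
|V_i-\Phi|+|W_i-\Phi|\le C\ell\,(s-s_0),
\end{equation}
where $C$ depends only on the set and the game.

By monotonicity in $z$, all test functions for $V_i$ and $W_i$ have $q\le0$ at the point of contact. We may therefore replace $\bar H$ in Lemma~\ref{lem:HJ} by $\hat H(t,x,p,q)=\bar H(t,x,p,\min\{q,0\})$. Regarding the values as functions of $(s,y)$, set
\[
\begin{array}{llllll}
\text{Problem 1:}&u=V_1,&w=W_1,&\phi=\Phi,&\psi=+\infty,&F(s,y,\xi)=-\hat H(\bar T-s,x,\xi),\\[2pt]
\text{Problem 2:}&u=-V_2,&w=-W_2,&\phi=-\Phi,&\psi=-c,&F(s,y,\xi)=\hat H(\bar T-s,x,-\xi).
\end{array}
\]
In both cases, $u=w=\phi\le\psi$ at $s=s_0$, and $u$ solves
\begin{equation}\label{eq:O}
\max\big\{v-\psi,\ \min\{v-\phi,\ v_s-G(s,y,Dv)\}\big\}=0
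\end{equation}
with $G=F$. Subsolutions satisfy ``$\le$'' for upper test functions, and supersolutions satisfy ``$\ge$'' for lower ones.

The function $F$ is continuous and positively homogeneous in $\xi$. It is $\Lambda|\xi|$-Lipschitz in $y$, and Lipschitz in $\xi$ with constant $\max_{t,a,b}|(f,L)(t,x,a,b)|$. If $\rho_i<\infty$, homogeneity and continuity give
\begin{equation}\label{eq:defect}
\min\{F(r,y,\xi),-F(s,y,\xi)\}\le\rho_i|\xi|\qquad\text{for }r<s.
\end{equation}

We use the standard \emph{comparison principle} for \eqref{eq:O}, with $G=F$ or $G=F_+$, and possibly with $\phi\equiv-\infty$. Let $\Omega$ be a bounded open set or the whole space. Let $v$ and $\bar v$ be a subsolution and a supersolution in $(s_a,s_b)\times\Omega$, continuous on its closure. If $v\le\bar v$ on the parabolic boundary, that is, at $s=s_a$ and on $[s_a,s_b]\times\partial\Omega$, then $v\le\bar v$ throughout. For the whole space, see \cite[Theorem 2]{GRA}. For bounded $\Omega$, note that $v>\phi$ and $\bar v<\psi$ wherever $v>\bar v$. The obstacles are inactive there, so the usual proof \cite{BCD} applies.

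\begin{lemma}\label{lem:mono}
The function $w$ is nondecreasing in $s$ and solves
\begin{equation}\label{eq:F}
\max\{w-\psi,\ w_s-F_+(s,y,Dw)\}=0.
\end{equation}
It also solves \eqref{eq:O} with $G=F_+$, and $u\le w$.
\end{lemma}
\textbf{Proof.} If $v$ solves \eqref{eq:F}, then the time-independent function $v(r,\cdot)$ is a subsolution for $s>r$. By comparison, $v$ is nondecreasing in $s$.

For Problem 2, \eqref{eq:F} is \eqref{eq:W2}. For Problem 1, the value of the frozen game with payoff $\Phi(\mathrm x(T),\mathrm z(T))$ solves \eqref{eq:F} \cite{ES,GRA}. It is at least $\Phi\ge c$ by monotonicity. So it also solves \eqref{eq:W1}, and hence equals $w$.

In both cases $w\ge\phi$, so $w$ solves \eqref{eq:O} with $G=F_+$. Since $F\le F_+$, comparison gives $u\le w$. \qed

The following barrier lemma holds in any dimension.

\begin{lemma}\label{lem:barrier}
Let $v$ be continuous and nondecreasing in $s\in[s_a,s_b]$, and a subsolution of $v_s=G(s,y,Dv)$ for $s_a<s<s_b$. Suppose that $v(s_b,\cdot)-\varphi$ has a local maximum at $\bar y$, where $\varphi\in C^1$. If $G\le0$ on $(s_a,s_b)\times U$ for a neighborhood $U$ of $(\bar y,D\varphi(\bar y))$, then $v(s_b,\bar y)=v(s_a,\bar y)$.
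\end{lemma}
\textbf{Proof.} Add a constant and $|y-\bar y|^2$ to $\varphi$. The maximum is then zero and strict on a small ball $K=\Ball_R(\bar y)$, on which $(y,D\varphi(y))\in U$. Suppose that $v(s_a,\bar y)<v(s_b,\bar y)$. By monotonicity, $v-\varphi<0$ on the whole parabolic boundary of $[s_a,s_b]\times K$. By compactness, $v\le\varphi-\epsilon$ there for some $\epsilon>0$. But $\varphi-\epsilon$ is a classical supersolution in this cylinder. Thus $v(s_b,\bar y)\le\varphi(\bar y)-\epsilon$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:equiv}}
\label{app:equiv}

Statement (a) implies (b) and (d) by definition, and (c) by Lemma~\ref{lem:mono}.

(i) \emph{(b) implies (a).} Suppose that $V_i\ne W_i$ at $(t,x,z)$, and choose $\lambda$ strictly between the two values. Replacing $c$ by $c-\lambda$ replaces $V_i(t,x,\cdot)$ by $V_i(t,x,\cdot-\lambda)-\lambda$, and likewise for $W_i$. The new functions have strictly opposite signs at $(t,x,z+\lambda)$. They are continuous and nonincreasing in $z$, so $z+\lambda$ strictly separates $\vartheta_i(t,x)$ from $\tilde\vartheta_i(t,x)$ in the new instance.

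(ii) \emph{(c) implies (a).} If $u$ is nondecreasing in $s$, its lower test functions have $\chi_s\ge0$. So $u$ is a supersolution of \eqref{eq:O} with $G=F_+$, and $u\ge w$. Lemma~\ref{lem:mono} gives the reverse inequality.

(iii) \emph{(d) implies (a).} We treat $i=1$; for $i=2$, replace $\min$ by $\max$. Let $\bar K$ be the Hamiltonian of the game in (d). Take $c\equiv-1$ and $g(x)=p\cdot x$. Then $V_1=\max\{-1,\vartheta_1-z\}$, and $\vartheta_1$ is the unconstrained value. Fixing the time and state arguments of $(f,L)$ at $(T,x)$ changes all costs by $o(T-t)$, uniformly in the controls. The resulting constant-coefficient equation has an affine solution, which gives
\[
\vartheta_1(t,x)=p\cdot x-(T-t)\min\{0,H(T,x,p)\}+o(T-t).
\]
The same computation in the other game gives $p\cdot x-(T-t)\bar K(T,x,p,-1)+o(T-t)$. Hence $\bar K=\min\{0,\bar H\}$ for $q=-1$, and for all $q\le0$ by homogeneity and continuity. So $V_1$ solves \eqref{eq:W1} and equals $W_1$. \qed

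\section{Proof of Lemma \ref{lem:upper}}
\label{app:upper}

Lemma~\ref{lem:mono} gives $u\le w$. Fix $k>\rho_i\ell e^{\Lambda\bar T}$ and define
\[
v(s,y)=\max_{r\in[s_0,s]}\big[w(r,y)-k(r-s_0)\big].
\]
This function is continuous, nondecreasing in $s$, and $\ell e^{\Lambda\bar T}$-Lipschitz in $y$. Also, $v\le\psi$ and $v(s_0,\cdot)=\phi$. Let $\chi$ be an upper test function for $v$ at $(s,y)$, and put $\xi=D\chi(s,y)$.

(i) \emph{We have $\chi_s\le(F(s,y,\xi)-k)_+$.} If the maximum defining $v(s,y)$ is attained at $r=s$, then $\chi+k(s-s_0)$ is an upper test function for $w$. Hence $\chi_s\le F_+-k\le(F-k)_+$. Otherwise $v(\cdot,y)$ is constant on an interval $[r,s]$ with $r<s$, and $\chi_s\le0$. Thus $v$ is a subsolution of $v_s=(F-k)_+$.

(ii) \emph{If $v(s,y)>\phi(y)$, then $F(s,y,\xi)\ge-k$.} Suppose not. Since $\rho_i|\xi|<k$, there is a neighborhood $U$ of $(y,\xi)$ on which $F(s,y',\xi')<-k$ and $\rho_i|\xi'|<k$. By \eqref{eq:defect}, $F(r,y',\xi')<k$ on $U$ for all $r<s$. Lemma~\ref{lem:barrier}, with $G=(F-k)_+$, gives $v(s,y)=v(s_0,y)=\phi(y)$, a contradiction.

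(iii) By (i) and (ii), $\chi_s-k\le\max\{F-2k,-k\}\le F$ wherever $v>\phi$. So $v-k(s-s_0)$ is a subsolution of \eqref{eq:O} with $G=F$. Comparison gives
\[
w-2k(s-s_0)\le v-k(s-s_0)\le u.
\]
Let $k$ decrease to $\rho_i\ell e^{\Lambda\bar T}$. \qed

\section{Proof of Theorem \ref{thm:P1}}
\label{app:P1}

Sufficiency follows from Lemma~\ref{lem:upper}. For the converse, suppose that freezing is exact, that $\{H=0\}$ has empty interior, and that \eqref{S1} fails.

(i) \emph{Consequences of exactness.} Take $c\equiv-1$, so that $W_1=\max\{-1,\tilde\vartheta_1-z\}$ and $\tilde\vartheta_1$ is the unconstrained value of the frozen game. Put
\[
\omega(s,x)=\tilde\vartheta_1(\bar T-s,x),\qquad h(s,x,p)=-H(\bar T-s,x,p).
\]
For every choice of $s_0$ and $g$, the function $\omega$ is nondecreasing in $s$ and solves $\omega_s=h_+(s,x,D\omega)$ with $\omega(s_0,\cdot)=g$. By exactness, it is also a subsolution of $\omega_s=h(s,x,D\omega)$ on $\{\omega>g\}$. On a bounded set of states,
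\begin{equation}\label{eq:omega}
\omega\le g+C(s-s_0),
\end{equation}
where $C$ depends only on the set, the game, and a bound for $\Lip g$. We need two further facts.

\smallskip
\noindent\textbf{(F1)} If $g$ is $C^1$ near $x$ and $h(s_0,x,Dg(x))>0$, then $\omega(s,x)>g(x)$ for all $s>s_0$.

Otherwise $g$ is a lower test function for $\omega$ at $(r,x)$ for every $r\in(s_0,s)$. This gives $h(r,x,Dg(x))\le0$, which is false for $r$ near $s_0$.

\smallskip
\noindent\textbf{(F2)} Let $s_0<s<\bar T$ and $\varphi\in C^1$. If $\omega(s,\cdot)-\varphi$ has a local maximum at $x$ and $\omega(s,x)>g(x)$, then $h(s,x,D\varphi(x))\ge0$.

We may assume that the maximum is strict. As $j\to\infty$, the function $\omega(r,x')-\varphi(x')-j(r-s)^2$ has local maxima $(r_j,x_j)\to(s,x)$. Monotonicity forces $r_j\ge s$. Hence $0\le2j(r_j-s)\le h(r_j,x_j,D\varphi(x_j))$ for large $j$, and we pass to the limit.

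\smallskip
(ii) \emph{A generic state.} Since \eqref{S1} fails, there are times $0<s_1<s_2<\bar T$ and open balls $X,P\subset\R^n$ with $h(s_1,\cdot,\cdot)>0>h(s_2,\cdot,\cdot)$ on $X\times P$. On this set, define
\[
\sigma(x,p)=\sup\{s\in[s_1,s_2]:h(s,x,p)>0\}\in(s_1,s_2).
\]
The function $\sigma$ is lower semicontinuous, and $h(s,x,p)\le0$ for $\sigma(x,p)\le s\le s_2$. Let $\sigma^*$ be its upper semicontinuous envelope in $(x,p)$.

Let $N$ range over the open balls in $P$ with rational center and radius. Let $I$ range over the nondegenerate intervals in $[0,\bar T]$ with rational endpoints. Each function $x\mapsto\sup_{p\in N}\sigma(x,p)$ is lower semicontinuous, and hence continuous at each point of a residual subset of $X$. Each set $\{x\in X:h=0\text{ on }I\times\{x\}\times N\}$ is closed and has empty interior. By Baire's theorem, some point of $X$ is a continuity point of all these functions and lies in none of these sets. Translate coordinates so that this point is $0$.

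Put $\varsigma(p)=\sigma^*(0,p)$. For $p\in N$, the choice of the point gives $\varsigma(p)\le\sup_N\sigma(0,\cdot)$. Thus $\varsigma$ is also the upper semicontinuous envelope of $\sigma(0,\cdot)$ in $p$ alone.

For each $I$, the closed set $\{p\in P:h(\cdot,0,p)=0\text{ on }I\}$ contains no ball. By Baire's theorem again, there is a dense set $P_0\subset P$ such that, for every $p\in P_0$,
\begin{equation}\label{eq:generic}
\varsigma(p)=\sigma(0,p),\qquad\text{and}\qquad h(\cdot,0,p)\text{ vanishes on no nondegenerate interval}.
\end{equation}

(iii) \emph{Reduction to a claim.} We will find $p_*\in P_0$ and $\eta>0$ such that, with $s_*=\sigma(0,p_*)$, we have $s_*+\eta<s_2$ and
\begin{equation}\label{eq:claim}
h(s,0,p_*)\ge0\qquad\text{for all }s\in(s_*,s_*+\eta).
\end{equation}
Since also $h(s,0,p_*)\le0$ on this interval, \eqref{eq:claim} contradicts \eqref{eq:generic}.

There are three cases, which follow the same plan. We choose $p_*$ and a small $\eta$, and fix $s\in(s_*,s_*+\eta)$. For each small $\epsilon>0$, we choose $s_0\in(s_*-\epsilon,s_*)$ with $h(s_0,0,p_*)>0$, so that $s-s_0<2\eta$. We then choose $g$, of class $C^1$ near $0$, with $Dg(0)=p_*$ and with $\Lip g$ bounded independently of $\epsilon$. Thus $C$ in \eqref{eq:omega} does not depend on $\epsilon$ or $\eta$, and $\omega(s,0)>g(0)$ by (F1). It suffices to produce points $(x_\epsilon,p_\epsilon)\to(0,p_*)$ with $h(s,x_\epsilon,p_\epsilon)\ge0$.

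\smallskip
(iv) \emph{Case 1: $\varsigma$ is constant on some ball.} Choose $p_*\in P_0$ and $R>0$ with $\varsigma=s_*$ on $\Ball_R(p_*)\subset P$. Take $g(x)=p_*\cdot x$. Then $\omega-g$ is the value of the payoff $\int\mu\,(p_*\cdot f+L)$. By Gronwall's inequality,
\begin{equation}\label{eq:grad}
\Lip\big(\omega(r,\cdot)-g\big)\le C_1(r-s_0),\qquad C_1=(1+|p_*|)\Lambda e^{\Lambda\bar T}.
\end{equation}
Choose $\eta$ with $2C_1\eta\le R$. Up to time $s$, all test functions for $\omega$ then have their spatial gradient in $\Ball_R(p_*)$ at the point of contact.

By upper semicontinuity and compactness, $\sigma<s_*+\epsilon$ on $U\times\Ball_R(p_*)$ for some open ball $U$ around $0$. So the time derivative of $\omega$ vanishes in $(s_*+\epsilon,s)\times U$, and $\omega(s,\cdot)=\omega(s_*+\epsilon,\cdot)$ on $U$. By \eqref{eq:grad}, $\omega(s,\cdot)-g$ is $2C_1\epsilon$-Lipschitz on $U$.

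For large $j$, the function $\omega(s,x)-g(x)-j|x|^2$ has a positive maximum at a point $x_\epsilon\in U\cap\Ball_\epsilon$. The vector $p_\epsilon=p_*+2jx_\epsilon$ satisfies $|p_\epsilon-p_*|\le2C_1\epsilon$, and (F2) gives $h(s,x_\epsilon,p_\epsilon)\ge0$.

\smallskip
(v) \emph{Case 2: $\varsigma$ is not quasiconvex.} There are $p_1,p_2\in P$, a point $\bar p$ on the segment between them, and $\theta$ with
\[
\max\{\varsigma(p_1),\varsigma(p_2)\}<\theta<\varsigma(\bar p).
\]
Choose $R>0$ so that $\sigma<\theta$ on $\Ball_R\times K\subset X\times P$, where $K=\Ball_R(p_1)\cup\Ball_R(p_2)$. The open set $\{\sigma(0,\cdot)>\theta\}$ has points arbitrarily near $\bar p$. So we can choose $p_*\in P_0$ with $s_*>\theta$ and $|p_*-\bar p|<R/2$. Then
\[
\pi(x)\coloneqq\min_{p\in K}p\cdot x\le\bar p\cdot x-R|x|\le p_*\cdot x-\tfrac R2|x|.
\]
Take $g(x)=\min\{\pi(x)-|x|,\ p_*\cdot x-\epsilon\}$, and choose $\eta$ with $2C\eta\le R$. By \eqref{eq:omega}, $\omega\le\pi$ on the parabolic boundary of $[s_0,s]\times\Ball_R$. For small $\epsilon$ we have $s_0>\theta$, so each function $p\cdot x$ with $p\in K$ is a classical solution of $v_s=h_+$ in this cylinder. Hence $\omega(s,\cdot)\le\pi$ on $\Ball_R$.

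Let $x_\epsilon$ maximize $\omega(s,x)-p_*\cdot x$ over $\Ball_R$. The maximum exceeds $g(0)=-\epsilon$. Therefore $\omega(s,x_\epsilon)>g(x_\epsilon)$ and $|x_\epsilon|<2\epsilon/R$. For small $\epsilon$ the point is interior, and (F2) gives $h(s,x_\epsilon,p_*)\ge0$.

\smallskip
(vi) \emph{Case 3: $\varsigma$ is quasiconvex and is constant on no ball.} If $\varsigma$ had a constant value $k$ on $P_0$, lower semicontinuity would give $\sigma(0,\cdot)\le k$ on $P$, and then $\varsigma\equiv k$. So there are $p_1,p_*\in P_0$ with $\varsigma(p_1)<s_*=\varsigma(p_*)$. We first show that
\begin{equation}\label{eq:strict}
\varsigma<s_*\quad\text{on the half-open segment }[p_1,p_*).
\end{equation}
Let $N\subset P$ be an open ball around $p_1$ on which $\varsigma<s_*$. Suppose that $\varsigma(p)\ge s_*$ at a point $p$ strictly between $p_1$ and $p_*$. Let $p'$ be close to the midpoint of $p$ and $p_*$. Then $p'$ lies between $p_*$ and a point of $N$, so $\varsigma(p')\le s_*$. Also, $p$ lies between $p'$ and a point of $N$, so $\varsigma(p')\ge s_*$. Thus $\varsigma$ is constant on a ball. This contradiction proves \eqref{eq:strict}.

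Choose $\theta<s_*$ and $\Ball_R\subset X$ with $\sigma^*(\cdot,p_1)<\theta$ on $\Ball_R$. Let $\chi_\epsilon$ be a smooth function with values in $[0,1]$ that equals $1$ near $0$ and vanishes outside $\Ball_\epsilon$. Put
\[
\varphi(x)=p_1\cdot x+\frac{\chi_\epsilon(x)}{j}\arctan\big(j(p_*-p_1)\cdot x\big).
\]
Then $D\varphi(0)=p_*$, and $D\varphi=p_1$ outside $\Ball_\epsilon$. For $j$ large enough, $D\varphi$ is everywhere within $\epsilon$ of the segment $[p_1,p_*]$.

Take $g(x)=\varphi(x)-\min\{|x|^2,R^2\}$, and choose $\eta$ with $2C\eta\le R^2$. The function $\omega(s,\cdot)-\varphi$ is positive at $0$, and nonpositive on $\partial\Ball_R$ by \eqref{eq:omega}. It therefore has a positive maximum over $\Ball_R$ at an interior point $x_\epsilon$, where $\omega(s,x_\epsilon)>g(x_\epsilon)$. With $p_\epsilon=D\varphi(x_\epsilon)$, (F2) gives $h(s,x_\epsilon,p_\epsilon)\ge0$.

Moreover, $\sigma^*(x_\epsilon,p_\epsilon)\ge s_0$. Otherwise $h_+$ would vanish near $(x_\epsilon,p_\epsilon)$ at all times in $[s_0,s]$, and Lemma~\ref{lem:barrier} would give $\omega(s,x_\epsilon)=g(x_\epsilon)$. For small $\epsilon$ we have $s_0>\theta$, so $x_\epsilon\in\Ball_\epsilon$. Every limit point $p$ of $p_\epsilon$ lies in $[p_1,p_*]$ and satisfies $\varsigma(p)\ge s_*$, by upper semicontinuity of $\sigma^*$. By \eqref{eq:strict}, $p=p_*$. Hence $(x_\epsilon,p_\epsilon)\to(0,p_*)$.

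The three cases are exhaustive, so \eqref{eq:claim} holds. \qed

\section{Proof of Theorem \ref{thm:plateau}}
\label{app:plateau}

(i) \emph{The original game.} For $q\le0$, maximizing over $b$ gives
\[
F(s,y,\xi)=\max\big\{|p|-|q|,\ |q|(|x|-1),\ |q|\lambda(15-s)\big\},
\]
and $F=|p|$ for $q>0$. Let $U=\{(y,\xi):|x|<1,\ |p|<-q\}$. Then $F<0$ only if $s>14$ and $(y,\xi)\in U$. Also, $F\le0$ on $[1,15]\times U$.

Fix any instance. By comparison and Lemma~\ref{lem:mono}, it suffices to show that $w$ is a subsolution of \eqref{eq:O} with $G=F$. If it is not, there is an upper test function $\chi$ at a point $(s,y)$ with $w(s,y)>\phi(y)$ and $F(s,y,D\chi)<0$. Lemma~\ref{lem:barrier} gives $w(s,y)=w(\max\{s_0,1\},y)$. If $s_0\ge1$, this contradicts $w(s,y)>\phi(y)$. Otherwise $T>14$ and $W_1(t,y)=W_1(14,y)$, where $t=15-s<1$.

Start at time $t$ from $y'=(x',z')$ with $|x'|<1$ and $|z'-z|<1$. With $\mu\equiv1$, player B can move at unit speed to the state $2$, rest there with $b=0$, and return at unit speed to reach $x$ at time $14$. The motion lasts less than $6$ time units, with $L=-1$. The rest lasts more than $7$, with $L=1$. So $\mathrm z(14)<z'-1<z$. Dynamic programming and monotonicity in $z$ give
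\[
W_1(t,y')\ge W_1(14,x,\mathrm z(14))\ge W_1(14,y)=W_1(t,y).
\]
Hence $\chi(s,\cdot)$ has a local minimum at $y$. Then $D\chi=0$ and $F(s,y,D\chi)=0$, a contradiction.

(ii) \emph{The slower game.} Take $T=15$, $g=0$, $c\equiv-1$, and start from $(t,x)=(1/2,0)$. Every trajectory satisfies $|\mathrm x|-1<-1/2\le\lambda$. So the stage cost is at most $\lambda/30$, with equality for $b=0$. Therefore
\[
30\,\vartheta_1(\tfrac12,0)=\max_{\tau}\int_{1/2}^\tau\lambda\,dt=\frac38,\qquad
30\,\tilde\vartheta_1(\tfrac12,0)=\int_{1/2}^{15}\lambda_+\,dt=\frac12,
\]
and freezing is not exact. \qed

\section{Proof of Theorem \ref{thm:P2}}
\label{app:P2}

Lemma~\ref{lem:upper} shows that (a) implies (b), and (b) clearly implies (c). Suppose that \eqref{S2} fails at $(x_0,p_0)$, and translate coordinates so that $x_0=0$.

(i) \emph{The instance.} Put $\ell=\sqrt{1+|p_0|^2}$ and $\xi_0=(-p_0,1)/\ell$. Define
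\[
\zeta(y)=-\xi_0\cdot y,\qquad F_0(s,x)=F(s,y,\xi_0)=H(\bar T-s,x,p_0)/\ell.
\]
There are $s_1<s_2$ with $F_0(s_1,0)>0>F_0(s_2,0)$. Choose $\kappa,r,d>0$ such that $s_1+d<s_2-d$ and
\begin{equation}\label{eq:windows}
F_0\ge2\kappa\ \text{ on }[s_1,s_1+d]\times\Ball_{3r},\qquad
F_0\le-2\kappa\ \text{ on }[s_2-d,s_2]\times\Ball_{3r},\qquad 4Md\le r,
\end{equation}
where $M$ bounds $|(f,L)|$ for $x\in\Ball_{3r}$.

Take $g(x)=p_0\cdot x$, $c(x)=\ell(|x|-r)$, and any $s_0\in[0,s_1]$. By homogeneity, we may divide $u,w,\phi,\psi$ by $\ell$. Then $\psi=r-|x|$ and $\phi=\min\{\psi,-\zeta\}$. By \eqref{eq:short}, for some constant $C$,
\begin{equation}\label{eq:confine}
u\le w\le\psi\ \text{ everywhere},\qquad w\le C-\zeta\ \text{ for }|x|\le3r.
\end{equation}
In particular, for $v=u$ or $v=w$, the sets $\{y:v(s,y)\ge-2r,\ \zeta(y)\ge0\}$ are compact. For $\lambda\in[0,r]$, define the nondecreasing function
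\[
m(\lambda)=\sup\{\zeta(y):w(s_2-d,y)\ge-\lambda\}.
\]

(ii) \emph{The level sets advance during the first interval.} Choose $y_0=(0,z_0)$ with $\zeta(y_0)=\lambda+\kappa d$. On $[s_1,s_1+d]\times\Ball_{r/4}(y_0)$, let
\[
\underline v(s,y)=-\zeta(y)+\kappa(s-s_1)\big(1-4|y-y_0|/r\big).
\]
Here $-\zeta\le\underline v\le r/4\le\psi$, so $\underline v=\phi\le w$ on the parabolic boundary. An upper test function for $\underline v$ has $\chi_s\le\kappa$ and $|D\chi-\xi_0|\le4\kappa d/r$. By \eqref{eq:windows}, $F(s,y,D\chi)\ge\kappa$. So $\underline v$ is a subsolution of \eqref{eq:F}, and $w(s_1+d,y_0)\ge-\lambda$. Since $w$ is nondecreasing in $s$,
\begin{equation}\label{eq:advance}
m(\lambda)\ge\lambda+\kappa d.
\end{equation}
By compactness, the supremum defining $m(\lambda)$ is finite and attained.

(iii) \emph{A moving half-space.} Let $(v,G)$ be $(u,F)$ or $(w,F_+)$, and let $\lambda\in[0,r]$. Let $\nu\ge\lambda$ be an affine function on $[s_a,s_b]\subset[s_0,\bar T]$, with $G(s,y,\xi_0)\le\dot\nu$ for $s\in[s_a,s_b]$ and $|x|\le3r$. We claim that
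\begin{equation}\label{eq:halfspace}
\{v(s_a,\cdot)\ge-\lambda\}\subset\{\zeta\le\nu(s_a)\}
\quad\Longrightarrow\quad
\{v(s_b,\cdot)\ge-\lambda\}\subset\{\zeta\le\nu(s_b)\}.
\end{equation}
Fix $\epsilon\in(0,r)$. By compactness, there is $\lambda'\in(\lambda,\lambda+\epsilon)$ with $\{v(s_a,\cdot)\ge-\lambda'\}\subset\{\zeta\le\nu(s_a)+\epsilon\}$. Define
\[
\bar v(s,y)=-\lambda'+\frac{3r}{\epsilon}\big(\nu(s)+2\epsilon-\zeta(y)\big)_+.
\]
Then $\bar v\ge-\lambda'$ everywhere, and $\bar v\ge r\ge\psi$ wherever $\zeta\le\nu+\epsilon$. It follows that $\bar v\ge v$ at $s=s_a$. It also follows that $\bar v\ge\phi$, because $\phi>-\lambda'$ implies $\zeta<\lambda'<\nu+\epsilon$.

For a lower test function of $\bar v$, the vector $(\chi_s,D\chi)$ is a nonnegative multiple of $(\dot\nu,\xi_0)$. By homogeneity, $\bar v$ is a supersolution of \eqref{eq:O} for $|x|<3r$. By \eqref{eq:confine}, $v\le\bar v$ on the boundary of $\{|x|<3r,\ |\zeta|<N\}$ for all large $N$. Comparison gives $v\le\bar v$ for $|x|\le3r$. So $v(s_b,y)\ge-\lambda$ implies $\zeta(y)<\nu(s_b)+2\epsilon$. Letting $\epsilon\to0$ proves \eqref{eq:halfspace}.

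(iv) \emph{The level sets of $u$ retreat during the second interval.} Apply \eqref{eq:halfspace} to $u$ on $[s_2-d,s_2]$, with $\nu(s)=m(\lambda)-\kappa(s-s_2+d)$. The hypotheses follow from $u\le w$, \eqref{eq:windows}, and \eqref{eq:advance}. We obtain
\[
\{u(s_2,\cdot)\ge-\lambda\}\subset\{\zeta\le m(\lambda)-\kappa d\}\qquad\text{for all }\lambda\in[0,r].
\]
Let $E=\sup(w-u)$. If $y$ attains $m(\lambda)$, then $u(s_2,y)\ge w(s_2,y)-E\ge-\lambda-E$. Therefore
\begin{equation}\label{eq:step}
m(\lambda)+\kappa d\le m(\lambda+E)\qquad\text{whenever }0\le\lambda\le\lambda+E\le r.
\end{equation}
This is impossible if $E=0$. Taking $s_0=0$ shows that (c) fails. \qed

\section{Proof of Theorem \ref{thm:error}}
\label{app:error}

The upper bounds follow from Lemma~\ref{lem:upper}.

(i) \emph{The lower bound.} We may assume that $\rho_2>0$. Fix $\kappa$ with $0<4\kappa<\rho_2$. In the notation of Appendix~\ref{app:P2}, choose the violation so that $F_0(s_1,0)\ge4\kappa$ and $F_0(s_2,0)\le-4\kappa$. Replace $s_1$ by the last time before $s_2$ at which $F_0(\cdot,0)=4\kappa$, and take $s_0=s_1$. Put
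\[
r=\frac{\kappa}{3\Lambda},\qquad d=\frac{r}{4\Lambda}=\frac{\kappa}{12\Lambda^2}.
\]
The function $F_0$ is $\Lambda$-Lipschitz in each variable. So $s_2-s_1\ge8\kappa/\Lambda>2d$, and \eqref{eq:windows} holds with $M=\Lambda$. Also, $F_0\le5\kappa$ on $[s_1,s_2]\times\Ball_{3r}$.

Apply \eqref{eq:halfspace} to $w$ on $[s_1,s_2-d]$, with $\lambda=r$ and $\nu(s)=r+5\kappa(s-s_1)$. Since $w(s_1,\cdot)\le-\zeta$, this gives
\[
m(r)\le r+5\kappa\bar T=r(1+15\Lambda\bar T).
\]
The number $E$ is positive by Appendix~\ref{app:P2} and finite by Lemma~\ref{lem:upper}. Let $j=\lfloor r/E\rfloor$. By \eqref{eq:advance} and $j$ applications of \eqref{eq:step},
\[
m(r)\ge m(jE)\ge(j+1)\kappa d\ge\frac{r\kappa d}{E}.
\]
Hence $E_2\ge E\ge\kappa^2/\big(12\Lambda^2(1+15\Lambda\bar T)\big)$. Letting $4\kappa$ increase to $\rho_2$ proves \eqref{eq:twosided}.

(ii) \emph{Optimality.} Take $f=0$ and $L=L(t)$, so that $H=-L(t)$. For $L(t)=\rho(1-2t)$, we have $\rho_2=\rho$. With $T=1$, $g=0$, and $c\equiv-1$, we get $V_2(0,x,0)=0$ and $W_2(0,x,0)=-\rho/4$. So $E_2\ge\rho/4$.

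Now let $L(t)=\rho\sin(t/\rho)$ for $t\le2\pi\rho$, and $L(t)=0$ afterwards. Again $\rho_2=\rho$. The state is constant and $\mathrm z$ can increase by at most $\int(-L)_+\,dt=2\rho^2$. So $\Phi-2\rho^2\le W_2\le V_2\le\Phi$ for every instance. Since $\ell\ge1$, we get $E_2\le2\rho^2$. \qed

\end{document}
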